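# Consistent deconvolution of a distribution with a gap under nonparametric classes of symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real signal whose distribution gives no mass to some interval is observed with an independent additive error. Schwarz and Van Bellegem obtained a consistent estimator when the error is normal with unknown variance. We let the shape of the error law be unknown too. Suppose first that it is an arbitrary finite or continuous convolution of symmetric stable laws with indices in a given set $A\subset(0,2]$. Then both distributions are identifiable, and can be estimated consistently, if and only if $A$ contains at most one number below $1$. Suppose next that one tail of the signal is $O(\exp(-|x|^r))$ for some $r>1$. Then the error may follow any symmetric law whose characteristic exponent extends holomorphically, with moderate growth, to the right half-plane. This class contains the normal, Laplace, logistic, Student and symmetric stable laws and their convolutions. Neither $r=1$ nor a smaller sector would suffice.

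*Key words:* deconvolution, unknown error distribution, identification, stable laws, gap theorem, minimum distance estimator

*2020 MSC:* Primary 62G05, secondary 62G20, 60E10

## 1. Introduction

Consider an i.i.d. sample of $Y=X+\varepsilon$, where the signal $X$ and the error $\varepsilon$ are independent. When the law of $\varepsilon$ is known, the estimation of the law of $X$ is well understood (Carroll and Hall (1988); Fan (1991)). When it is unknown and there are no auxiliary data, both laws must be restricted. The question is how little one needs to assume.

Most answers leave a single parameter of the error free. Matias (2002) and Butucea and Matias (2005) treat an unknown scale under conditions on the characteristic function of $X$. Butucea, Matias, and Pouet (2008) estimate the index of a stable error, on a grid and with known scale, when that characteristic function has a polynomial lower bound. Schwarz and Van Bellegem (2009) use a condition on the support instead. For a normal error of unknown variance, their Theorem 2.1 identifies every signal law that vanishes on a set of positive Lebesgue measure. Their Theorem 3.5 gives a consistent estimator when that set is an interval, or *gap*, with known bounds on its length and position. For normal errors, the neighbourhood method of Donoho (1988) and Donoho and Reeves (2013) in fact estimates the variance consistently whenever $X$ has no normal component. Kim and Sen (2026) give rates under further conditions.

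Other work allows a general error and asks more of the signal. For symmetric errors, Delaigle and Hall (2016) require that the signal law be singled out by the phase of its characteristic function, which excludes nondegenerate symmetric signals. Florens, Simar, and Van Keilegom (2020) model a one-sided signal by Laguerre polynomials. Gassiat, Le Corff, and Lehéricy (2022) need a multivariate signal with dependent components.

We show that a gap separates the signal from infinite-dimensional classes of errors. With no other condition on the signal, the error may be any convolution of symmetric stable laws with indices in $[1,2]$. The indices, the scales and the number of factors, which may form a continuum, are all unknown. The Cauchy index $1$ is the exact threshold, since any two symmetric stable laws with different indices below $1$ can be confused. If one tail of the signal is also $O(\exp(-|x|^r))$ with $r>1$, as it is for every positive signal, the error may range over a much larger class of symmetric laws, defined by an analyticity condition. Every symmetric infinitely divisible law is a weak limit of members of that class.

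In both models a penalized minimum distance estimator of the two laws is strongly consistent, without any bounds on the gap. We also show that the gap cannot be weakened to a null set of positive Lebesgue measure: once the error may be normal or Cauchy, that model is identified but has no consistent estimator.

Section 2 treats identification and Section 3 estimation. Some kernel estimates are collected in an appendix.

## 2. Identification

Let $\mathcal P$ be the set of probability distributions on $\mathbb R$. Write $\varphi_P$ for the characteristic function of $P$, and $\hat f(t)=\int e^{itx}f(x)\,dx$. The letters $c,C$ denote positive constants that may change from line to line. In the model

$$Y=X+\varepsilon,\qquad X\sim P,\quad \varepsilon\sim Q,\tag{1}$$

the observations have law $P*Q$. A parameter space $\Theta\subset\mathcal P\times\mathcal P$ is *identifiable* if $(P,Q)\mapsto P*Q$ is injective on it.

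For the signal, with $x_\pm=\max(\pm x,0)$, put

$$\mathcal G=\{P\in\mathcal P\mid P(I)=0\text{ for some nonempty open interval } I\},$$

$$\mathcal T=\Big\{P\in\mathcal P\ \Big|\ \int e^{x_-^r}\,dP<\infty\ \text{ or }\int e^{x_+^r}\,dP<\infty\ \text{ for some } r>1\Big\}.$$

Every law that is bounded above or below belongs to $\mathcal G\cap\mathcal T$.

For the error, given a Borel set $A\subset(0,2]$, let $\mathcal S_A$ consist of the laws $Q$ with

$$\varphi_Q(t)=\exp\Big(-\int_A|t|^\alpha\,\nu(d\alpha)\Big)\tag{2}$$

for some finite positive measure $\nu$. The choice $A=\{2\}$ gives the centred normal laws $\mathcal N_\sigma$.

For an integer $m\ge1$, let $\mathcal H_m$ consist of the symmetric laws $Q$ with $\varphi_Q=e^{-\Psi}$ on $(0,\infty)$, where $\Psi$ is holomorphic on $\{\operatorname{Re}z>0\}$, real on $(0,\infty)$, and of moderate growth in the sense that

$$|\Psi(z)|\le m\big(1+|z|+1/\operatorname{Re}z\big)^m.\tag{3}$$

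Put $\mathcal H=\bigcup_m\mathcal H_m$.

**Theorem 2.1 (Identification).**

*(a) The space $\mathcal G\times\mathcal S_A$ is identifiable if and only if $A\cap(0,1)$ has at most one element.*

*(b) The space $(\mathcal G\cap\mathcal T)\times\mathcal H$ is identifiable.*

**Remark 2.2.** The class $\mathcal H$ contains $\mathcal S_{(0,2]}$ and is closed under scaling and convolution. It also contains every symmetric infinitely divisible law whose Lévy density is completely monotone on $(0,\infty)$. The holomorphic extension of such exponents is well known (Rogers (1983); Kwaśnicki (2019)). They have the form

$$\Psi(z)=\frac{\sigma^2z^2}{2}+\int_{(0,\infty)}\frac{z^2}{z^2+s^2}\,\mu(ds)$$

with $\mu\ge0$. The inequality $|z^2+s^2|\ge(|z|^2+s^2)\operatorname{Re}z/|z|$ gives $|\Psi(z)|\le\Psi(1)(1+|z|^2)|z|/\operatorname{Re}z$, and hence (3). The Laplace, logistic, Student and symmetric generalized hyperbolic laws are of this kind (see Bondesson (1992)).

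Further, $\mathcal H$ contains the compound Poisson laws whose jumps are symmetrized finite mixtures of Erlang laws, because their exponents are rational with purely imaginary poles. Erlang mixtures are weakly dense among the laws on $[0,\infty)$. So the weak closure of $\mathcal H$ contains every symmetric infinitely divisible law.

The theorem rests on three lemmas. The first limits the decay of the characteristic function of a law with a gap. For $k\ge1$ let $I_k=[e^k,e^{k+1/2}]$ and $M_k(P)=\max_{I_k}|\varphi_P|$, and define

$$B(P)=\sum_{k\ge1}\min\big\{1,\ e^{-k}\log(1/M_k(P))\big\}.$$

**Lemma 2.3.** *If $P\in\mathcal G$, then $B(P)<\infty$.*

This is a form of the classical gap theorems; see Poltoratski (2013) for closely related statements. We use Theorem 63 of de Branges (1968), which reads as follows. Let $w\ge0$ be uniformly continuous with $\int w(t)(1+t^2)^{-1}dt=\infty$, and let $\mu$ be a complex measure with $\int e^w\,d|\mu|<\infty$. If the Fourier transform of $\mu$ vanishes on an interval, then $\mu=0$.

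*Proof.* Put $w(t)=\min\{\operatorname{dist}(t,\mathbb R\setminus I_k),\log(1/M_k(P))\}$ on each $I_k$, and $w=0$ elsewhere. Then $w$ is Lipschitz and $|\varphi_P|\le e^{-w}$. The middle third of $I_k$ has length at least $e^k/5$, and there $w$ is at least $e^k/5$ times the $k$th term of $B(P)$. Hence $\int w(t)(1+t^2)^{-1}dt\ge cB(P)$.

Take a smooth density $g$ with support so small that $P*g$ vanishes on an interval. The measure $\mu(dt)=\varphi_P(t)\hat g(t)\,dt$ is nonzero and satisfies $\int e^w d|\mu|\le\int|\hat g|<\infty$. By Fourier inversion, its transform vanishes on an interval. De Branges' theorem now gives $B(P)<\infty$. □

The difference of two exponents in (2) may change sign infinitely often. The second lemma shows that it is still large on infinitely many of the $I_k$.

**Lemma 2.4.** *Let $\lambda\neq0$ be a finite signed measure on $[1,2]$. After replacing $\lambda$ by $-\lambda$ if necessary, there are $c>0$ and infinitely many $k$ such that $\int t^\alpha\lambda(d\alpha)\ge ct$ for all $t\in I_k$.*

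*Proof.* The integral equals $tF(\log t)$, where $F(u)=\int e^{(\alpha-1)u}\lambda(d\alpha)$. The function $F$ is entire, real on $\mathbb R$ and not identically zero, and $|F(u)|\le\|\lambda\|e^{(\operatorname{Re}u)_+}$. The claim is clear if $F$ is constant, so assume it is not.

For $k\in\mathbb Z$, let $u_k$ minimize $|F|$ on $[k,k+1/2]$. Duffin and Schaeffer (1945) proved that an entire function of exponential type less than $\pi$ is bounded on $\mathbb R$ if it is bounded on a sequence $(u_k)_{k\in\mathbb Z}$ with $\sup_k|u_k-k|<\infty$ and $\inf_{j\ne k}|u_j-u_k|>0$. If $(F(u_k))$ were bounded, $F$ would therefore be bounded on both axes. The Phragmén–Lindelöf principle in the four quadrants would make it bounded, hence constant.

So $(F(u_k))$ is unbounded. Since $F$ is bounded on the negative half-line, $|F|\ge1$ on $[k,k+1/2]$ for infinitely many $k\ge1$. The sign of $F$ is constant on each such interval, and one sign occurs infinitely often. □

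The third lemma shows that identification fails below index one. Its proof starts from the trivial identity $Q_\beta*Q_\alpha=Q_\alpha*Q_\beta$ and cuts a gap into the first factor on each side.

**Lemma 2.5.** *Let $0<\alpha<\beta<1$ and $a,b>0$. Let $Q_\alpha$ and $Q_\beta$ have characteristic functions $e^{-a|t|^\alpha}$ and $e^{-b|t|^\beta}$. There are distinct $P_1,P_2\in\mathcal G$ with $P_1*Q_\alpha=P_2*Q_\beta$.*

*Proof.* Let $s_\alpha,s_\beta$ be the two stable densities. Put $\kappa(t)=\exp(a|t|^\alpha-b|t|^\beta)$, define $K$ by $\hat K=\kappa$, and let $\omega(x)=(1+|x|)^{-1-\alpha}$. We construct nonzero integrable functions $p,q\ge0$, each vanishing on an interval, with $\hat p=\kappa\hat q$.

Let $\chi$ be the cutoff function of Lemma A.1, and put $\chi_M=\chi(\cdot-M)$ for $M\ge8$. Let $g$ be bounded and holomorphic on the disc $|z-M|<3$ and real on its real diameter, and write $\|g\|_M$ for its supremum norm. Define $Tg$ by $\widehat{Tg}=\widehat{\chi_Mg}/\kappa$. Lemma A.1 and the inequality $1+|x|\le(1+|x-M|)(1+M)$ give

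$$|Tg(x)|\le C\|g\|_M\,\omega(x-M)\le C\|g\|_M\,M^{1+\alpha}s_\alpha(x),$$

with $C$ independent of $M$.

Let $J=[0,\delta]$ with $0<\delta\le1$, and extend real functions $v\in C(J)$ by zero. By Lemma A.1(i), $\|s_\beta\|_M\le CM^{-1-\beta}$ and $\|K*v\|_M\le CM^{-1-\alpha}\delta\|v\|_\infty$. Consequently

$$|Ts_\beta|\le CM^{\alpha-\beta}s_\alpha,\qquad |T(K*v)|\le C\delta\|v\|_\infty\,s_\alpha.\tag{4}$$

Fix $M$ so large that $|Ts_\beta|\le s_\alpha/4$, and set

$$\Phi(v)=s_\alpha-T(s_\beta-K*v).$$

For small $\delta$, (4) shows that $v\mapsto\Phi(v)|_J$ is a contraction of $C(J)$ with ratio at most $1/2$. Its fixed point $v$ satisfies $\|v\|_\infty\le3\|s_\alpha\|_\infty$, a bound that does not depend on $\delta$. Using (4) again, we have $\Phi(v)\ge s_\alpha/2$ on $\mathbb R$ for small $\delta$. In particular $v\ge0$. Define

$$q=\Phi(v)-v=\Phi(v)\mathbf 1_{\mathbb R\setminus J},\qquad p=(1-\chi_M)(s_\beta-K*v).$$

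The function $q$ is nonnegative and nonzero, and it vanishes on $J$. The function $p$ vanishes on $[M-1,M+1]$. To see that $p\ge0$, choose $L$ with $K<0$ outside $[-L,L]$. Outside $[-L-1,L+1]$ we have $K*v\le0$. On that interval $|K*v|\le C\delta$, which is less than the minimum of $s_\beta$ there when $\delta$ is small.

Both functions are integrable. Since $\kappa\hat s_\alpha=\hat s_\beta$, the function $\kappa\hat q$ is the Fourier transform of

$$s_\beta-K*v-\chi_M(s_\beta-K*v)=p.$$

At $t=0$ this gives $\int p=\int q>0$. Normalizing $p$ and $q$ yields $P_1,P_2\in\mathcal G$ with $\varphi_{P_1}=\kappa\varphi_{P_2}$, which is the required identity. The two laws differ because $\kappa(t)\neq1$ for small $t\ne0$. □

*Proof of Theorem 2.1.* Lemma 2.5 proves the "only if" part of (a). For the other assertions, let $P_1*Q_1=P_2*Q_2$. Write $\varphi_j=\varphi_{P_j}$, let $\Psi_j$ be the exponent of $Q_j$, and put $D=\Psi_2-\Psi_1$. Then

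$$\varphi_1(t)=\varphi_2(t)\,e^{-D(t)},\qquad t>0.\tag{5}$$

It suffices to prove $D=0$. If $D(t)\ge ct$ on infinitely many $I_k$, then (5) gives $B(P_1)=\infty$, contrary to Lemma 2.3. By symmetry,

$$\text{for no } c>0 \text{ is } D(t)\ge ct,\text{ or } -D(t)\ge ct,\text{ on infinitely many } I_k.\tag{6}$$

*(a)* Suppose $A\cap(0,1)\subset\{\alpha_0\}$ with $\alpha_0\in(0,1)$. Then $D(t)=c_0t^{\alpha_0}+\int t^\alpha\lambda(d\alpha)$, where $c_0$ is real and $\lambda$ is a finite signed measure on $[1,2]$. As $t^{\alpha_0}=o(t)$, Lemma 2.4 and (6) force $\lambda=0$. If $c_0>0$, then $P_1$ is the convolution of $P_2$ with a symmetric stable law. It then has an everywhere positive density, which is impossible in $\mathcal G$. The case $c_0<0$ is symmetric, so $D=0$.

*(b)* We continue $D$ to an entire function and apply Liouville's theorem, as in the usual uniqueness proof for Wiener–Hopf factorizations.

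*Step 1: the light tails can be taken on the same side.* Let $X_j\sim P_j$ be independent. The errors are symmetric, so we may reflect both signals and assume $\mathbf Ee^{-yX_1}<\infty$ for all $y>0$. If the light tail of $X_2$ is the left one, the same holds for $X_2$. Otherwise $\mathbf Ee^{yX_2}<\infty$ for all $y>0$. By (5), the characteristic function $\varphi_1\overline{\varphi_2}$ of $X_1-X_2$ is real, so $X_1-X_2$ is symmetric and

$$\mathbf Ee^{yX_1}\,\mathbf Ee^{-yX_2}=\mathbf Ee^{-yX_1}\,\mathbf Ee^{yX_2}<\infty.$$

In either case $\mathbf Ee^{-yX_j}<\infty$ for $j=1,2$ and all $y>0$. Thus each $\varphi_j$ extends continuously to $\{\operatorname{Im}z\ge0\}$, is holomorphic in the interior, and satisfies $\varphi_j(iy)>0$ for $y\ge0$.

*Step 2: $D$ is entire.* The function $\varphi_1-\varphi_2e^{-D}$ is holomorphic in the open first quadrant, continuous up to $(0,\infty)$, and zero there. Hence it vanishes in the quadrant.

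Given $y_0>0$, choose $x_0>0$ so that $\operatorname{Re}\varphi_j>0$ on $U=[0,x_0]+i[0,y_0]$ for both $j$. With principal logarithms, $\Lambda=\log\varphi_2-\log\varphi_1$ is continuous on $U$ and real on its left side. On the connected set $U\cap\{\operatorname{Re}z>0\}$ we have $e^D=e^\Lambda$, so $D-\Lambda$ is constant there. The constant is zero, since both functions tend to $0$ as $t\downarrow0$ along the real axis.

Therefore $D$ extends continuously to the upper imaginary half-axis, origin included, with real values. The relation $D(\bar z)=\overline{D(z)}$ gives the same on the lower half-axis. By Schwarz reflection in the imaginary axis, $D$ extends to an entire function with $D(0)=0$. By (3), there is an $m$ such that

$$|D(z)|\le2m\big(1+|z|+1/|\operatorname{Re}z|\big)^m\quad\text{whenever }\operatorname{Re}z\neq0.$$

*Step 3: $D$ vanishes.* On the circle $|z|=R\ge1$ we have $|z^2+R^2|=2R|\operatorname{Re}z|$, and so $|(z^2+R^2)^mD(z)|\le CR^{3m}$. The maximum principle extends this bound to the disc. For $|z|\le R/2$ we have $|z^2+R^2|\ge3R^2/4$, whence $|D(z)|\le CR^m$. So $D$ is a real polynomial with $D(0)=0$, and (6) forces $D=0$. □

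Part (a) shows that the tail condition in (b) cannot be dropped. The following counterexamples show that it cannot be relaxed to $r=1$, and that the half-plane cannot be replaced by a smaller sector.

**Proposition 2.6.** *In each of the following settings there are $P_1\ne P_2$ and symmetric $Q_1\neq Q_2$ with $P_1*Q_1=P_2*Q_2$.*

*(i) $P_j\in\mathcal G$, $\int e^{|x|}dP_j<\infty$ and $Q_j\in\mathcal H$.*

*(ii) The $P_j$ are carried by $[0,\infty)$, and $-\log\varphi_{Q_j}$ is holomorphic and $O(1+|z|)$ on $\{|\arg z|<\vartheta\}$, for any prescribed $\vartheta\in(0,\pi/2)$.*

*Proof.* (i) Let $\mathcal L_a$ be the Laplace law with characteristic function $(1+a^2t^2)^{-1}$. Take a smooth compactly supported density $q$ that is positive on $[0,1]$, and let $u=\mathcal L_{1/2}*q$. This function is positive, and far out on each side it is a multiple of $e^{-2|x|}$. Hence $|u''|+|u''''|\le Cu$. For a small $a>0$, the function $p=u-2a^2u''+a^4u''''$ is thus a probability density of order $O(e^{-2|x|})$. Moreover $q=G*p$, where

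$$\hat G(t)=\frac{1+t^2/4}{(1+a^2t^2)^2},\qquad G(x)=(g_0+g_1|x|)e^{-|x|/a}$$

for some real $g_0,g_1$.

Let $J=[0,\delta]$. By Carathéodory's theorem, some finitely supported positive measure $\xi$ on $J$ gives the same integrals as $p\mathbf 1_J$ to the functions $1$, $e^{\pm y/a}$ and $ye^{\pm y/a}$. Put $\mu=\xi-p\mathbf 1_J$. For $x\notin J$, the function $y\mapsto G(x-y)$ on $J$ is a linear combination of these functions, so $G*\mu$ vanishes outside $J$. On $J$ it is $O(\delta)$. For small $\delta$, therefore, $P_1=p+\mu$ and $P_2=q+G*\mu$ are probability laws. The first has a gap in $J$ and the second has compact support. The identity $P_2=G*P_1$ says that $P_1*(\mathcal L_a*\mathcal L_a)=P_2*\mathcal L_{1/2}$.

(ii) Choose $\gamma>0$ with $\vartheta+2\gamma<\pi/2$. Let $g(x)=x_+^ke^{-x}/k!$ with $k\ge5$, and put $g_s=g-2\cos(2\gamma)s^2g''+s^4g''''$ for $s>0$. On $(0,\infty)$, the ratio $g_s/g$ is a polynomial of degree four in $v=s/x$. As $s\to0$, its coefficients converge to those of

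$$1-2\cos(2\gamma)\,k(k-1)\,v^2+k(k-1)(k-2)(k-3)\,v^4.$$

Fix $k$ with $\cos^2(2\gamma)\,k(k-1)<(k-2)(k-3)$. The limit polynomial is then at least $c(1+v^4)$, so $g_s$ is a probability density for small $s$.

Put $\check g(x)=g(-x)$, and let $P_1,P_2,Q_1,Q_2$ have the densities $g$, $g_s$, $g_s*\check g$, $g*\check g$. The two convolutions agree. The errors have characteristic functions

$$\varphi_{Q_2}(t)=(1+t^2)^{-k-1},\qquad\varphi_{Q_1}(t)=(1+e^{2i\gamma}s^2t^2)(1+e^{-2i\gamma}s^2t^2)\,\varphi_{Q_2}(t).$$

These rational functions are even and positive on $\mathbb R$, and have no zero or pole in the closed sector. □

## 3. Estimation

Let $Y_1,Y_2,\dots$ be i.i.d. from (1), with true parameter $\theta=(P,Q)$. We give $\mathcal P$ the topology of weak convergence, which is Polish and is metrized by the Lévy distance $d$. An estimator $\hat\theta_n=(\hat P_n,\hat Q_n)$ is *consistent on $\Theta$* if $\hat\theta_n\to\theta$ almost surely for every $\theta\in\Theta$.

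### 3.1. Penalized minimum distance estimation

Fix a continuous, strictly positive probability density $h$. We use the contrast of Neumann (2007) and of Schwarz and Van Bellegem (2009),

$$\rho_n(P',Q')=\int\Big|\varphi_{P'}(t)\varphi_{Q'}(t)-\frac1n\sum_{j=1}^ne^{itY_j}\Big|\,h(t)\,dt.$$

Limits of minimizers may leave a parameter space that is not closed, and a penalty prevents this. Suppose that $\Theta$ is the union of closed sets $\Theta_1\subset\Theta_2\subset\cdots$, and let $m(\theta')$ be the least $m$ with $\theta'\in\Theta_m$. This use of countable unions of closed sets is familiar from testing (Dembo and Peres (1994)).

**Definition 3.1.** *Let $\delta_n=(1+2\sqrt{\log n})/\sqrt n$. A* penalized minimum distance estimator *on $\Theta$ is a $\Theta$-valued statistic $\hat\theta_n$ such that*

$$\rho_n(\hat\theta_n)+\delta_nm(\hat\theta_n)\le\inf_{\theta'\in\Theta}\{\rho_n(\theta')+\delta_nm(\theta')\}+\delta_n.\tag{7}$$

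A measurable choice exists. Since $\rho_n$ is continuous, the infimum is unchanged when each $\Theta_m$ is replaced by a countable dense subset. One may then take the first element satisfying (7) in a fixed enumeration of these subsets.

Following Schwarz and Van Bellegem, we call an estimator *admissible* if $\hat P_n*\hat Q_n\to P*Q$ almost surely.

**Lemma 3.2 (Admissibility).** *If $\theta\in\Theta$, every penalized minimum distance estimator is admissible. Moreover, almost surely, $m(\hat\theta_n)\le m(\theta)+2$ for all large $n$.*

*Proof.* We have $\mathbf E\rho_n(\theta)\le n^{-1/2}$, and changing one observation changes $\rho_n(\theta)$ by at most $2/n$. The bounded differences inequality gives $\mathbf P[\rho_n(\theta)>\delta_n]\le n^{-2}$. So, almost surely, $\rho_n(\theta)\le\delta_n$ for all large $n$, and then

$$\rho_n(\hat\theta_n)+\delta_nm(\hat\theta_n)\le(m(\theta)+2)\delta_n.$$

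This proves the second claim. It also gives $\int|\varphi_{\hat P_n}\varphi_{\hat Q_n}-\varphi_P\varphi_Q|\,h\to0$. The characteristic functions of $\hat P_n*\hat Q_n$ thus converge locally in $L^1$, and they are bounded by one. By Fourier inversion, the integrals of every smooth compactly supported function converge. Since $P*Q$ is a probability measure, weak convergence follows. □

Identification alone does not guarantee that a consistent estimator exists. Let $\mathcal P_0\supset\mathcal G$ be the identification class of Schwarz and Van Bellegem, consisting of the laws that vanish on some set of positive Lebesgue measure. Let $\mathcal C_s$ be the Cauchy law with characteristic function $e^{-s|t|}$. The next result explains why we work with $\mathcal G$. Its category argument is in the tradition of Le Cam and Schwartz (1960).

**Proposition 3.3.** *The space $\mathcal P_0\times(\{\mathcal C_1\}\cup\{\mathcal N_\sigma\mid\sigma>0\})$ is identifiable, but no estimator of $P$ converges to $P$ in probability at all of its points.*

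*Proof.* If two different errors gave the same law of $Y$, one of the signals would have a characteristic function of order $O(e^{-ct^2})$. It would then have an entire density, with countably many zeros, and would not lie in $\mathcal P_0$. Equal errors can be cancelled. This proves identifiability.

Suppose that $\hat P_n$ converges in probability to the signal law at every parameter. The function $\Gamma(P)=d(P,P*\mathcal C_1)/2$ is continuous and strictly positive on $\mathcal P$. Let $O_k$ be the set of $P\in\mathcal P$ such that, for some $n\ge k$, a sample from $P*\mathcal C_1$ gives

$$\mathbf P\big[d(\hat P_n,P)>\Gamma(P)\big]>1/2.$$

By Scheffé's lemma, $P\mapsto P*\mathcal C_1$ is continuous from the weak topology to total variation. Together with Fatou's lemma, this shows that $O_k$ is open.

To show that $O_k$ is dense, fix a compactly supported law $P^*$ and $\sigma>0$. Let $f$ be the density of $P^**\mathcal C_{1+\sigma}$, and define $W$ by $\hat W(t)=e^{|t|-\sigma^2t^2/2}$. The functions $f,f',W,W'$ are all $O((1+x^2)^{-1})$; for the last two, integrate by parts twice. The function $W*f$ is the density of $P^**\mathcal C_\sigma*\mathcal N_\sigma$, and so is at least $c(1+x^2)^{-1}$. For $\tau>0$,

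$$\Big|\tau\sum_{j\in\mathbb Z}f(j\tau)W(x-j\tau)-W*f(x)\Big|\le\tau\int\big|\partial_y\{f(y)W(x-y)\}\big|\,dy\le\frac{C\tau}{1+x^2}.$$

Let $R_\tau\in\mathcal G$ be the law on $\tau\mathbb Z$ with weights proportional to $f(j\tau)$. For small $\tau$, the last display shows that $P_\tau=W*R_\tau$ is a probability law, and by construction

$$P_\tau*\mathcal C_1=R_\tau*\mathcal N_\sigma.$$

Letting $\tau\to0$ and then $\sigma\to0$, we get $P_\tau\to P^*$ and $R_\tau\to P^**\mathcal C_1$. Hence $P_\tau$ can be taken arbitrarily close to $P^*$ with $d(R_\tau,P_\tau)>\Gamma(P_\tau)$. Under $P_\tau*\mathcal C_1$ the estimator converges in probability to $R_\tau$, so $P_\tau\in O_k$. Thus $O_k$ is dense.

Finally, let $U_k$ be the set of laws that give mass greater than $1-1/k$ to some open set of Lebesgue measure below $2^{-k}$. It is open by the portmanteau theorem, and dense because it contains the finitely supported laws. By Baire's theorem, some $P$ lies in every $O_k\cap U_k$. This $P$ is carried by a set of Lebesgue measure at most one, so $P\in\mathcal P_0$. But $\hat P_n$ does not converge to $P$ in probability at $(P,\mathcal C_1)$, a contradiction. □

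### 3.2. Consistency

We now exhaust the identifiable spaces of Theorem 2.1 by closed sets. For $m\ge1$, put

$$\mathcal G_m=\{P\mid P((a,a+1/m))=0\text{ for some }a\in[-m,m]\},$$

$$\mathcal T_m=\Big\{P\ \Big|\ \int\exp\big(x_\pm^{1+1/j}\big)\,dP\le m\text{ for one of the signs and some } j\in\{1,\dots,m\}\Big\}.$$

If $A\cap(0,1)$ has at most one element, then $A'=A\cup[1,2]$ is compact and has the same property. Let $\mathcal S_{A',m}$ consist of the laws in $\mathcal S_{A'}$ with $\nu(A')\le m$. We take

$$\text{(a)}\quad\Theta_m=\mathcal G_m\times\mathcal S_{A',m},\qquad\qquad\text{(b)}\quad\Theta_m=(\mathcal G_m\cap\mathcal T_m)\times\mathcal H_m.\tag{8}$$

These sets increase to $\mathcal G\times\mathcal S_{A'}$ and to $(\mathcal G\cap\mathcal T)\times\mathcal H$, respectively.

**Lemma 3.4.** *The sets in (8) are closed.*

*Proof.* For $\mathcal G_m$ we argue as in Lemma 3.4 of Schwarz and Van Bellegem (2009). Let $P_n\to P$ with $P_n((a_n,a_n+1/m))=0$, and pass to a subsequence along which $a_n\to a$. An open interval whose closure lies in $(a,a+1/m)$ is eventually $P_n$-null, hence $P$-null by the portmanteau theorem. So $P\in\mathcal G_m$.

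The set $\mathcal T_m$ is a finite union of sublevel sets of lower semicontinuous functions.

For a convergent sequence in $\mathcal S_{A',m}$, a subsequence of the measures $\nu_n$ converges weakly on the compact set $A'$, and (2) passes to the limit.

For a convergent sequence in $\mathcal H_m$, Montel's theorem gives a subsequence of the exponents that converges locally uniformly on the half-plane. The limit is holomorphic, is real on $(0,\infty)$ and satisfies (3). It is the exponent of the limit law, which is symmetric. □

**Theorem 3.5 (Consistency).**

*(a) A consistent estimator on $\mathcal G\times\mathcal S_A$ exists if and only if $A\cap(0,1)$ has at most one element. In that case, every penalized minimum distance estimator based on (8a) is consistent.*

*(b) Every penalized minimum distance estimator based on (8b) is consistent on $(\mathcal G\cap\mathcal T)\times\mathcal H$.*

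*Proof.* Consistency requires identifiability, so the necessity in (a) follows from Theorem 2.1. For the other claims, fix an outcome for which the conclusions of Lemma 3.2 hold.

If $X'$ and $\varepsilon'$ are independent and $\varepsilon'$ is symmetric, then for $x>0$

$$\mathbf P[|X'|>x]\le2\,\mathbf P[|X'+\varepsilon'|>x],\qquad\mathbf P[|\varepsilon'|>2x]\le3\,\mathbf P[|X'+\varepsilon'|>x].$$

The sequence $\hat P_n*\hat Q_n$ converges and is therefore tight. By these inequalities, $(\hat P_n)$ and $(\hat Q_n)$ are tight as well.

So every subsequence of $(\hat\theta_n)$ has a further subsequence with a limit $(P_\infty,Q_\infty)$. By Lemmas 3.2 and 3.4, this limit lies in $\Theta_{m(\theta)+2}$. By admissibility, $P_\infty*Q_\infty=P*Q$. Theorem 2.1, applied with $A'$ in case (a), gives $(P_\infty,Q_\infty)=\theta$. Hence $\hat\theta_n\to\theta$. □

If the error happens to be $\mathcal N_\sigma$, then $-2\log\varphi_{\hat Q_n}(1)\to\sigma^2$ almost surely. Part (a) thus gives the conclusion of Schwarz and Van Bellegem for all of their signals, with an estimator that uses neither normality nor bounds on the gap.

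**Remark 3.6.** In (a) with $A\subset[1,2]$, and in (b), the identification proof used the gap only through $B(P)<\infty$. Each term of $B$ is continuous in $P$, because weak convergence implies locally uniform convergence of characteristic functions. So the sets $\{B\le m\}$ are closed and may replace $\mathcal G_m$ in (8). In these two cases, identification and consistency therefore hold with $\mathcal G$ enlarged to $\{B<\infty\}$. This class also contains every law with $|\varphi_P(t)|\ge\exp(-|t|^\gamma)$ for some $\gamma\in(0,1)$ and all large $|t|$. In particular, for $A\subset[1,2]$, one estimator covers both the signals with a gap and those of Butucea, Matias, and Pouet (2008).

## 4. Conclusion

A gap in the support of the signal determines much more than a noise level. For convolutions of symmetric stable laws, it determines the whole error distribution exactly when at most one index below $1$ is allowed. Combined with one tail of order $\exp(-|x|^r)$, $r>1$, it determines any error distribution in $\mathcal H$. In both settings the signal and error laws can be estimated consistently from a single sample.

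The consistency proved here is pointwise in the parameter. We give no rates of convergence, and we have not studied how to compute (7) efficiently. It also remains to characterize all pairs of symmetric error laws that a gap can distinguish.

## A. Technical lemma

We use the notation $s_\alpha,s_\beta,\kappa,K,\omega$ from the proof of Lemma 2.5. Constants depend only on $\alpha,\beta,a,b$.

**Lemma A.1.**

*(i) The functions $s_\alpha,s_\beta,K$ are real, even, continuous and integrable. We have $s_\beta>0$ and $c\,\omega\le s_\alpha\le C\omega$, and $K<0$ outside a compact interval. The functions $s_\beta$ and $K$ extend holomorphically from $(0,\infty)$ to $\{\operatorname{Re}z>0\}$, where*

$$|s_\beta(z)|\le C(\operatorname{Re}z)^{-1-\beta},\qquad|K(z)|\le C(\operatorname{Re}z)^{-1-\alpha}.$$

*(ii) There is a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, with the following property. If $g$ is holomorphic on $\{|z|<3\}$, real on $(-3,3)$ and bounded by $1$ in modulus, then $\widehat{\chi g}/\kappa$ is the Fourier transform of a real continuous function bounded by $C\omega$ in modulus.*

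*Proof.* (i) Let $\zeta(t)$ be one of $e^{-at^\alpha}$, $e^{-bt^\beta}$ and $e^{at^\alpha-bt^\beta}$, and let $f$ be the corresponding function $s_\alpha$, $s_\beta$ or $K$. It is real, even and continuous, because $\zeta(|t|)$ is real, even and integrable. Since $\alpha<\beta<1$, the function $\zeta$ decays faster than any power of $|t|$, uniformly on the closed first quadrant. Rotating the contour gives, for $x>0$,

$$f(x)=\frac1\pi\operatorname{Re}\int_0^\infty e^{itx}\zeta(t)\,dt=-\frac1\pi\int_0^\infty e^{-yx}\operatorname{Im}\zeta(iy)\,dy.$$

The function $\operatorname{Im}\zeta(iy)$ is bounded. As $y\downarrow0$ it is asymptotic, in the three cases, to

$$-a\sin(\pi\alpha/2)\,y^\alpha,\qquad-b\sin(\pi\beta/2)\,y^\beta,\qquad a\sin(\pi\alpha/2)\,y^\alpha.$$

The last integral therefore provides the holomorphic extensions and their bounds, and these bounds give integrability. By dominated convergence, $x^{1+\alpha}s_\alpha(x)$ has a positive limit and $x^{1+\alpha}K(x)$ a negative limit as $x\to\infty$. Finally, symmetric stable densities are everywhere positive, being scale mixtures of normal densities.

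(ii) Fix $s\in(1,1/\beta)$ and take a cutoff $\chi$ in the Gevrey class of order $s$, so that $|\chi^{(j)}|\le C^{j+1}(j!)^s$ for all $j$. Cauchy's estimates give $|g^{(j)}|\le j!$ on $[-2,2]$. By Leibniz' rule, the $j$th derivatives of $x^l\chi g$, for $l=0,1,2$, are bounded by $C^{j+1}(j!)^s$. Integrating by parts $j$ times and optimizing over $j$ shows that $\widehat{\chi g}$ and its first two derivatives are bounded by $C\exp(-c|t|^{1/s})$.

Put $H=\widehat{\chi g}/\kappa$. Since $1/s>\beta$, the function $H$ is continuous, $|H(t)|\le C\exp(-c|t|^{1/s})$, and

$$|H^{(l)}(t)|\le C|t|^{\alpha-l}\exp(-c|t|^{1/s}),\qquad l=1,2,\quad t\ne0.$$

The inverse transform of $H$ is thus continuous and bounded. It is real because $H(-t)=\overline{H(t)}$. For $|x|\ge1$, integrate by parts once on $\mathbb R$ and a second time on $\{|t|>1/|x|\}$. This gives

$$\Big|\int e^{-itx}H(t)\,dt\Big|\le\frac1{|x|}\int_{|t|\le1/|x|}|H'|+\frac1{x^2}\Big(|H'(1/x)|+|H'(-1/x)|+\int_{|t|>1/|x|}|H''|\Big)\le C|x|^{-1-\alpha}.\qquad\square$$
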